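\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\ep}{\epsilon}
\newcommand{\bb}{\mathrm{b}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{On the cost of asynchronous belief propagation for weighted
$\bb$-matchings: a tight lower bound for oblivious schedules on expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the linear programming relaxation has no fractional solution, belief
propagation finds the minimum weight perfect $\bb$-matching of an $n$-vertex
graph with $O(|E|\,n(1+L/\ep))$ message updates. Here $L$ and $\ep$ are the size
and the gap of a dual optimum. We prove that, in the worst case, no update
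schedule chosen in advance improves on this by more than a constant factor. The
lower bound holds on every sufficiently good regular spectral expander, sparse or
dense, for capacities that are small relative to the degree and any prescribed
optimum that contains a perfect matching. The schedule may be random, and its
designer may know the primal and dual optima and every weight to within $\ep/2$.
With the exact weights, the factor $n$ can be saved. We also give a six-vertex
counterexample to the asynchronous convergence theorem of Bayati, Borgs, Chayes
and Zecchina as it is stated.
\end{abstract}

The cavity or belief propagation (BP) equations say how to recompute a message
from its neighbors. They leave open the order in which this is done. In practice
the order matters a great deal \cite{EMK06}: one well-chosen sequential pass can
carry information across the whole graph, while a synchronous pass carries it
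across one edge.

In this paper, we ask how much can be gained by choosing the order, for min-sum BP
on the minimum weight perfect $\bb$-matching problem. Bayati, Borgs, Chayes and
Zecchina \cite{BBCZ08} showed that synchronous BP solves this problem on any graph
for which the linear programming (LP) relaxation has no fractional solution. Their
bound is about $2nL/\ep$ iterations, where $L$ and $\ep$ are read off a dual
optimum. For asynchronous BP they state a guarantee with the same number of
updates per message. The factor $n$ enters because an alternating path may run for
order $n$ steps before it meets an edge with positive slack. This looks like
exactly the kind of loss that a good order should remove.

We show that it cannot be removed by any schedule that is fixed before the weights
are known exactly. On every sufficiently good expander we give random weights on
which such a schedule needs $\Omega(nL/\ep)$ updates per message on average. For
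$1$-matchings it needs that many to find even one percent of the optimal edges.

Convergence of BP for matchings was proved for bipartite graphs in
\cite{BSS08,HuJ07} and under LP tightness in \cite{BBCZ08,BBCZ11,SMW07}. The
lower bounds that we know of concern synchronous updates. The closest is that of
Holldack \cite{Hol18}, who showed that the iteration bound of \cite{BSS08} on
complete bipartite graphs is tight within a factor of four. Brunsch et al.\
\cite{BCMR12} gave lower bounds for random and smoothed weights. For shortest
paths, non-adaptive orders were studied by Eppstein \cite{Epp23} and by Hu and
Kozma \cite{HuK24}. Eppstein proves that $\Omega(n^3)$ relaxations are needed on
complete graphs, and $\Omega(|E|n/\log n)$ on specially built sparse graphs.

We borrow several ideas. A long cycle that gains one unit per lap is used in
\cite{Hol18}, and a random path hidden from the schedule is used in \cite{Epp23}.
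The slow growth of our messages resembles a price war in the auction algorithm
\cite{Ber88}. Finding long paths in expanding graphs by depth-first search comes
from \cite{BKS12}, and counting confined walks by matrix norms goes back to
\cite{AKS87}. Measuring asynchronous progress in rounds is standard \cite{BeT89}.

Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound for all oblivious schedules, synchronous or not,
which matches the upper bound within a constant factor (Theorem~\ref{thm:main}).
It applies to any given regular graph whose nontrivial eigenvalues and capacities
are a small enough fraction of the degree, and to any prescribed optimum that
contains a perfect matching.

\item In the same setting, the bound survives if the scheduler may ask $cn$
arbitrary yes/no questions about the weights or the messages, for a constant
$c>0$. On the other hand, $2|E|$ bits suffice to save the factor $n$
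(Proposition~\ref{prop:upper}). On such expanders of bounded degree, the
information needed to gain more than a constant factor is therefore $\Theta(n)$
bits.

\item Theorem 2 of \cite{BBCZ08} and Theorem 4 of \cite{BBCZ11} assert that
asynchronous BP has converged once every message has been updated often enough
without redundancies. We show that no number of such updates suffices
(Theorem~\ref{thm:counter}). The guarantee is restored by counting rounds.
\end{enumerate}

Throughout, $G=(V,E)$ is a simple graph on $n$ vertices with real weights $w_{ij}$
and integer capacities $1\le b_i<\deg(i)$. We write $N(i)$ for the neighborhood of
$i$. A \emph{perfect $\bb$-matching} is a set of edges with exactly $b_i$ members
at each vertex $i$. A \emph{perfect matching} is the case $b_i\equiv1$. If $G$ is
$d$-regular, delete from its adjacency spectrum one copy of $d$ and, when $G$ is
bipartite, one copy of $-d$. Let $\lambda(G)$ be the largest absolute value of the
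remaining eigenvalues.

\head{Linear Programming Relaxation.}
The relaxation is
\begin{equation}\label{eq:lp}
\min\sum_{\{i,j\}\in E}w_{ij}x_{ij}\qquad\text{subject to}\qquad
\sum_{j\in N(i)}x_{ij}=b_i\ \ (i\in V),\qquad 0\le x_{ij}\le1 .
\end{equation}
It has \emph{no fractional solution} if all its optima are integral. In that case
there is just one optimum, the indicator $x^*$ of a perfect $\bb$-matching $M^*$.

\head{Complementary Slackness Conditions.}
We call $y^*\in\mathbb R^V$ a \emph{dual optimum} for a perfect $\bb$-matching
$M^*$ if
\[
w_{ij}\le y_i^*+y_j^*\ \text{ on }M^*,\qquad
w_{ij}\ge y_i^*+y_j^*\ \text{ on }E\setminus M^* .
\]
By LP duality such a vector exists whenever $M^*$ solves \eqref{eq:lp}. Define the
\emph{slack} $s_{ij}=|w_{ij}-y_i^*-y_j^*|$ and, following \cite{BBCZ08},
\[
L=\max_i|y_i^*|,\qquad \ep=\min\{s_{ij}:s_{ij}>0\}.
\]
The degree constraints give, for every feasible $x$,
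\begin{equation}\label{eq:gap}
\sum w_{ij}x_{ij}-\sum w_{ij}x^*_{ij}=\sum s_{ij}\,|x_{ij}-x^*_{ij}| .
\end{equation}
So a dual optimum certifies that $M^*$ is optimal, and any other optimum differs
from $x^*$ only on edges of zero slack.

\head{Algorithm and Main Results.}
A \emph{schedule} is a sequence $\vec E(1),\vec E(2),\dots$ of sets of directed
edges of $G$. Its \emph{cost} at time $t$ is $|\vec E(1)|+\dots+|\vec E(t)|$, the
number of updates made so far. The algorithm is that of \cite{BBCZ08}.

\medskip\hrule\smallskip
\noindent{\bf Algorithm Async-BP.}
\smallskip\hrule
\begin{itemize}
\item[(1)] Start from $m_{i\to j}(0)=w_{ij}$.
\item[(2)] Let $\mu_{i\to j}(t)$ be the $b_i$-th smallest of the numbers
$m_{\ell\to i}(t)$, $\ell\in N(i)\setminus\{j\}$. For $(i\to j)\in\vec E(t)$ put
\[
m_{i\to j}(t)=w_{ij}-\mu_{i\to j}(t-1).
\]
All other messages keep their values.
\item[(3)] Each vertex $i$ selects the $b_i$ edges that bring it the smallest
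messages, breaking ties in any way. The estimate $M(t)$ is the set of edges
selected by at least one endpoint.
\end{itemize}
\hrule\medskip

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $G$ be
$d$-regular, with $\lambda(G)\le cd$ and $\max_ib_i\le cd$. Let $M^*$ be a perfect
$\bb$-matching of $G$ that contains a perfect matching, and let $L\ge2$ be an
integer. Then there are a fixed vector $y^*\in\{-L,L\}^V$, a fixed set
$R\subset M^*$ of at least $(1-\delta)n/2$ disjoint edges, and a random integer
vector $w\in[-4L,4L]^E$ such that:
\begin{itemize}
\item[(a)] For every value of $w$, the unique optimum of \eqref{eq:lp} is $M^*$,
and $y^*$ is a dual optimum with $\ep=1$. Any two values of $w$ differ by at most
$1$ in each coordinate.
\item[(b)] For every schedule independent of $w$, with probability at least
$1-e^{-cn}$, the estimate $M(t)$ contains no edge of $R$ at any time $t$ at which
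the cost is at most $c\,|E|\,nL/\ep$.
\end{itemize}
\end{theorem}

The schedule in (b) may be random and may depend on the law of $w$. Its designer
thus knows $G$, $M^*$, $y^*$, and every weight to within $\ep/2$. For
$b_i\equiv1$ the hypotheses hold for all large complete graphs of even order and
all large balanced complete bipartite graphs. They also hold for bipartite
Ramanujan graphs of any large enough fixed degree, of which there are infinitely
many \cite{MSS15}.

For comparison we record the upper bounds. They refine the dual argument of
\cite{BBCZ08}. A \emph{round} is a time interval in which every directed edge is
updated at least once.

\begin{proposition}\label{prop:upper}
Let $G$ be arbitrary, suppose that \eqref{eq:lp} has no fractional solution, and
let $y^*$ be any dual optimum.
\begin{itemize}
\item[(a)] Under any schedule, $M(t)=M^*$ at all times after
$2n(\lfloor L/\ep\rfloor+1)$ disjoint rounds.
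\item[(b)] There is an order of the directed edges, determined by $M^*$ and the
set of edges of zero slack, such that $M(t)=M^*$ at all times after
$\lfloor L/\ep\rfloor+1$ sequential passes in this order.
\end{itemize}
\end{proposition}

On the instances of Theorem~\ref{thm:main}, the synchronous schedule therefore
converges at cost at most $6|E|nL$, and the order in (b) at cost at most $3|E|L$.

Our second theorem shows that rounds cannot be replaced by update counts. In
\cite{BBCZ08} a schedule has \emph{no redundancies} if, strictly between any two
consecutive updates of $i\to j$, some $\ell\to i$ with $\ell\ne j$ is updated. Let
$u(t)$ be the least number of updates that a directed edge has received by time
$t$.

\begin{theorem}\label{thm:counter}
There is a weighted graph with $n=6$ and $b_i\equiv1$ whose relaxation has no
fractional solution and has a dual optimum with $L=4$, $\ep=1$, and for which the
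following holds. For every integer $U\ge1$, some schedule with no redundancies has
$u(6U)=U$ and $M(t)\ne M^*$ for all $t\le6U$.
\end{theorem}

We first compare the messages with the dual variables, which gives
Proposition~\ref{prop:upper}. Next we describe weights under which BP must
traverse one of two given paths about $L$ times. We then hide these paths in an
expander. The proof of Theorem~\ref{thm:counter} comes last and can be read
separately.

\head{Analysis of Async-BP via Dual Variables.}
Given $M^*$ and a dual optimum $y^*$, define the \emph{error} of a message by
\[
e_{i\to j}=\begin{cases}
m_{i\to j}-y_j^*,&\{i,j\}\in M^*,\\
y_j^*-m_{i\to j},&\{i,j\}\notin M^*.
\end{cases}
\]
Call $\ell\to i$ a \emph{predecessor} of $i\to j$ if exactly one of $\{\ell,i\}$
and $\{i,j\}$ lies in $M^*$. Every directed edge has a predecessor, because
$1\le b_i<\deg(i)$.

\begin{lemma}\label{lem:error}
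An update of $i\to j$ makes its error at most the largest previous error of a
predecessor, minus $s_{ij}$. Moreover $e_{i\to j}(t)\le L-s_{ij}$ for all $t$,
under every schedule.
\end{lemma}

\begin{proof}
If $\{i,j\}\in M^*$, only $b_i-1$ other edges at $i$ lie in $M^*$. So
$\mu_{i\to j}$ is at least the smallest message on a predecessor, which is
$y_i^*-\max e_{\ell\to i}$. If $\{i,j\}\notin M^*$, there are $b_i$ predecessors.
So $\mu_{i\to j}$ is at most the largest of their messages, which is
$y_i^*+\max e_{\ell\to i}$. In both cases step (2) gives the first claim. The
second follows by induction from $e_{i\to j}(0)=\pm y_i^*-s_{ij}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
A walk that alternates between $M^*$ and $E\setminus M^*$, and uses only edges of
zero slack, has fewer than $2n$ edges (this is Lemma 2 of \cite{BBCZ08}).
Otherwise it visits some vertex at two times of equal parity. Along the closed
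walk between them, subtract a small $\eta>0$ from $x^*$ at each step in $M^*$ and
add $\eta$ at each other step. By \eqref{eq:gap} the result is a fractional
optimum, a contradiction.

Give height $1$ to each directed edge of positive slack. Give any other directed
edge one more than the largest height of its predecessors. By the previous
paragraph, heights are well defined and at most $2n$.

Suppose all errors are at most $\Phi$ at some time. By Lemma~\ref{lem:error} they
remain so. By the same lemma and induction on $h$, after $h$ further rounds all
edges of height at most $h$ have error at most $\Phi-\ep$, and keep this bound.
Thus $2n$ rounds lower the bound on all errors by $\ep$. One pass in order of
increasing height does the same. We start from $\Phi=L$, so after
$\lfloor L/\ep\rfloor+1$ repetitions all errors are negative for good. Each vertex
$j$ then receives messages below $y_j^*$ along $M^*$, and above $y_j^*$ along its
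other edges.
\end{proof}

\head{Traps.}
Fix a perfect $\bb$-matching $M^*$ and a perfect matching $F\subset M^*$. Write
$\bar v$ for the partner of $v$ in $F$, and $\bar S=\{\bar v:v\in S\}$. The edges
of $M^*\setminus F$ are called \emph{forced}. A vertex $v$ has $b_v-1$ of them.

\begin{definition}
A \emph{trap} of length $k\ge1$ consists of the following.
\begin{itemize}
\item[(T1)] A partition $V=O\cup I$ such that no edge of $F$ lies inside $I$. Let
$R$ be the set of edges of $F$ inside $O$, and $V(R)$ the set of their endpoints.
We require $R\ne\emptyset$.
\item[(T2)] Two vertex-disjoint oriented cycles of $G$, each of the form
\[
a_0\to\bar a_0\to a_1\to\bar a_1\to\dots\to a_r\to\bar a_r\to a_0
\]
for some $r\ge k$. Here $a_l\in O$ and $\bar a_l\in I$, and the edges leaving the
vertices $\bar a_l$ are not in $M^*$. The edge $\{\bar a_r,a_0\}$ is the
\emph{closing edge}. The sequence of the first $2k$ directed edges, from $a_0$ to
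$a_k$, is the \emph{track}. The vertices $\bar a_l$ with $l\ge k$ are
\emph{ports}.
\item[(T3)] For each $p\in V(R)$, two edges outside $M^*$ that join $p$ to
distinct ports. We call them \emph{links}.
\end{itemize}
\end{definition}

Given a trap and an integer $L\ge2$, put $y^*=L$ on $O$ and $y^*=-L$ on $I$, and
set
\begin{equation}\label{eq:weights}
w_{ij}=\begin{cases}
0&\text{on $F\setminus R$, on links, and on cycle edges other than closing edges},\\
1&\text{on all other edges outside $M^*$ between $O$ and $I$},\\
2L-1&\text{on $R$},\\
y_i^*+y_j^*-2L&\text{on forced edges},\\
y_i^*+y_j^*+2L&\text{on edges outside $M^*$ that lie inside $O$ or inside $I$}.
\end{cases}
\end{equation}
Informally, the vertices of $O$ compete for the smaller set $I$. A vertex of
$V(R)$ accepts its expensive edge in $R$ only when prices have risen to about $L$.
The next lemma says that they rise by at most one for each lap of a track.

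A schedule \emph{traverses} a track $(f_1,\dots,f_{2k})$ during a time interval if
$f_l\in\vec E(\tau_l)$ for some times $\tau_1<\dots<\tau_{2k}$ in that interval.

\begin{lemma}\label{lem:trap}
For the weights \eqref{eq:weights}, $M^*$ is the unique optimum of \eqref{eq:lp},
and $y^*$ is a dual optimum with $\ep=1$. Under any schedule, if
$M(t)\cap R\ne\emptyset$, then $[1,t]$ contains $L-1$ disjoint intervals during
each of which a track is traversed.
\end{lemma}

We now fix the constants for Theorem~\ref{thm:main}:
\[
\gamma=\frac{\delta}{80},\qquad \theta=\frac{\gamma}{384},\qquad
0<c\le\frac{\gamma\theta^4}{8},\qquad k=\lceil\gamma n\rceil,\qquad
B=k\lfloor\theta^4dn\rfloor .
\]
Since $1\le b_i\le cd$, we have $n>d\ge1/c$. It follows that
\begin{equation}\label{eq:const}
\gamma d\ge16,\qquad k\le2\gamma n,\qquad \gamma\theta^4n|E|\le B\le n^3 .
\end{equation}

\begin{lemma}\label{lem:hide}
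Under the hypotheses of Theorem~\ref{thm:main} there is a random trap of length
$k$ with the following properties. The partition $O\cup I$ is not random, and
$|R|\ge(1-\delta)n/2$. For every fixed list of at most $B$ directed edges, each of
the two tracks is a subsequence of the list with probability at most $n2^{-k}$.
\end{lemma}

\head{Proof of Theorem~\ref{thm:main}.}
We deduce the theorem from Lemmas~\ref{lem:trap} and~\ref{lem:hide}, and prove
them afterwards. Take the weights \eqref{eq:weights} of the random trap. The
partition is fixed, so $y^*$ and $R$ are fixed, and the only weights that vary
take the values $0$ and $1$. With Lemma~\ref{lem:trap} this gives (a).

For (b), condition on the schedule. List in order of time the updates made at
times when the cost is at most $c|E|nL$, ordering simultaneous updates in any
fixed way. By \eqref{eq:const} the list has at most $BL/8$ entries. Cut it into
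blocks of $B$ entries, the last possibly shorter. There are at most $L/8$ cuts and
at most $L$ blocks.

Suppose that $M(t)$ meets $R$ at one of these times. By Lemma~\ref{lem:trap}, one
of the two tracks is a subsequence of at least $(L-1)/2\ge L/4$ disjoint stretches
of the list. Each cut splits at most one stretch, so at least $L/8$ stretches lie
within single blocks. A block holds at most $B$ stretches. Hence at least $L/(8B)$
blocks contain this track as a subsequence.

By Lemma~\ref{lem:hide}, the expected number of blocks containing a given one of
the two tracks is at most $Ln2^{-k}$. Markov's inequality, applied to both tracks,
bounds the probability of our supposition by
\[
2\cdot\frac{8B}{L}\cdot Ln2^{-k}\le16n^42^{-\gamma n}.
\]
Since $n>1/c$, this is at most $e^{-cn}$ once $c$ is small enough in terms of
$\delta$.\qed

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
\emph{The optimum.} By inspection $y^*$ is a dual optimum for $M^*$. The slacks in
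the five lines of \eqref{eq:weights} are $0,1,1,2L,2L$, so $\ep=1$. Let $x$ be
optimal. By \eqref{eq:gap} it agrees with $x^*$ outside the first line. In
particular $x=1$ on all $b_p$ edges of $M^*$ at each $p\in V(R)$, so $x=0$ on
links. The remaining edges of the first line form two paths and some isolated
edges. The vector $x-x^*$ is supported on this forest and sums to zero at every
vertex. Hence it vanishes.

\emph{Two inequalities.} We apply Lemma~\ref{lem:error} to the edges of slack
$2L$. At all times, messages on forced edges are at most $0$, and messages on
edges outside $M^*$ that lie inside $I$ are at least $0$. Let $\{v,x\}$ be
unforced, and let $\ell$ range over the neighbors of $v$ other than $x$ for which
$\{\ell,v\}$ is unforced. Since $v$ has exactly $b_v-1$ forced edges,
\begin{equation}\label{eq:two}
\min_\ell m_{\ell\to v}\ \le\ \mu_{v\to x}\ \le\
\max\Big(0,\ \min_\ell m_{\ell\to v}\Big).
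\end{equation}

\emph{Levels and parents.} Define the \emph{level} of $v\to x$ as
$w_{vx}-m_{v\to x}$ if $v\in O$, and as $m_{v\to x}-w_{vx}$ if $v\in I$. All
levels start at $0$. An update sets the level to $\mu_{v\to x}$ if $v\in O$, and
to $-\mu_{v\to x}$ if $v\in I$. We \emph{watch} four disjoint families of unforced
directed edges:
\begin{itemize}
\item[(i)] $a\to x$, where $a\in O$ and $\{a,x\}\in(E\setminus M^*)\cup R$;
\item[(ii)] $v\to\bar v$, where $v\in I$;
\item[(iii)] the edges of the two cycles, oriented as in (T2);
\item[(iv)] the links, directed from the port to $V(R)$.
\end{itemize}
We assign to each watched edge some \emph{parents}, which are also watched.

A watched edge $a\to x$ with $a\in O$ has a single parent $\ell\to a$, with
$\ell\in I$ and $\ell\ne x$. For type (i) with $a\notin V(R)$, it is
$\bar a\to a$. For type (i) with $a\in V(R)$, it is a link that does not come from
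$x$; one exists because $a$ has two links. For type (iii), it is the preceding
edge of the cycle. The message on the parent equals its level plus its weight.
That weight is $1$ if $a\to x$ is the first edge of a track, and $0$ otherwise.

The parents of a watched edge $v\to x$ with $v\in I$ are all unforced edges
$a\to v$ with $a\in O\setminus\{x\}$. If $v\to x$ has type (ii), they all have
type (i). Otherwise $v$ lies on a cycle, and they have type (i) except for the
cycle edge $\bar v\to v$. These parents have nonnegative weights, so the message
on each is at least minus its level. All other unforced messages that enter
$\mu_{v\to x}$ come from $I$ and are nonnegative.

Now use the upper bound in \eqref{eq:two} at vertices of $O$, and the lower bound
at vertices of $I$. We obtain:
\begin{itemize}
\item[(P1)] If $K\ge0$ and all parents of a watched edge have level at most $K$,
then an update gives it level at most $K$. The only exception is the first edge of
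a track, which gets level at most $K+1$.
\end{itemize}
No vertex $\bar a_l$ with $l<k$ is a port. So the description of the parents also
shows:
\begin{itemize}
\item[(P2)] An edge of a track, other than its last edge, is a parent only of the
next edge of that track.
\end{itemize}

\emph{One unit per traversal.} Put $t_0=0$. Let $t_{K+1}$ be the first time such
that a track is traversed during $(t_K,t_{K+1}]$, or $\infty$ if there is none. We
show by induction on $K$ that all watched levels are at most $K$ up to time $t_K$.

Assume this for some $K$ with $t_K<\infty$. Call an edge of a track \emph{reached}
at time $t$ if the initial part of the track ending with it has been traversed
during $(t_K,t]$. We claim that for $t_K\le t\le t_{K+1}$, reached edges have
level at most $K+1$, and all other watched edges have level at most $K$. This holds
at $t=t_K$. Suppose it holds at time $t-1<t_{K+1}$, when the last edge of neither
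track is reached. Let a watched edge $f$ be updated at time $t$.

If $f$ has a reached parent, then by (P2) it follows that parent on a track. So
$f$ is reached at time $t$ and is not a first edge, and (P1) bounds its level by
$K+1$. If $f$ has no reached parent, (P1) bounds its level by $K$, unless $f$ is a
first edge. In that case $f$ is reached at time $t$ and has level at most $K+1$.
This proves the claim and completes the induction.

Finally let $t\le t_{L-1}$ and $p\in V(R)$. The edge $\bar p\to p$ has type (i),
so
\[
m_{\bar p\to p}(t)\ge(2L-1)-(L-1)=L .
\]
But $p$ receives a message of at most $L-1$ along a link, and $b_p-1$ nonpositive
messages along forced edges. So $p$ does not select $\{p,\bar p\}$. Thus
$M(t)\cap R\ne\emptyset$ implies $t>t_{L-1}$.
\end{proof}

\head{Random Traps in Expanders.}
It remains to prove Lemma~\ref{lem:hide}. Split $V$ into two \emph{sides} $V^+$
and $V^-$ so that every edge of $F$ joins them. If $G$ is bipartite, use its
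bipartition. For sets $S,T$ on opposite sides, the expander mixing lemma
\cite{AlC88} bounds the number of edges between them:
\begin{equation}\label{eq:mix}
e(S,T)\ge\frac{d|S||T|}{n}-\lambda(G)\sqrt{|S||T|}.
\end{equation}
(For bipartite $G$ the first term can be doubled.)

Let $T$ lie in one side. A vertex of the other side is \emph{$T$-poor} if fewer
than $\gamma d/4$ edges outside $M^*$ join it to $T$. By \eqref{eq:const}, a
vertex of the other side that is not $T$-poor has at least two such edges. We
claim that
\begin{equation}\label{eq:poor}
\text{if $|T|\ge k$, then fewer than $k$ vertices are $T$-poor.}
\end{equation}
Indeed, a $T$-poor vertex has at most $\gamma d/4+cd\le\gamma d/2$ neighbors in
$T$. For the set $S$ of these vertices, \eqref{eq:mix} gives
$\gamma d|S|/2\ge\gamma d|S|-cd\sqrt{|S|n}$. Hence
$|S|\le4c^2n/\gamma^2<\gamma n\le k$.

A \emph{chain} is a sequence of distinct vertices of one side such that
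$\{\bar a,a'\}\in E\setminus M^*$ whenever $a'$ immediately follows $a$. We need
two facts: long chains are plentiful, and a short list of updates serves few of
them.

\begin{lemma}\label{lem:many}
Let $l\ge k$, and let $X$ be a set of at least $l+2k$ vertices of one side. There
is a random chain of $l$ vertices in $X$ that takes each value with probability at
most $(16/(\gamma d))^l$.
\end{lemma}

\begin{lemma}\label{lem:few}
For any list of at most $B$ directed edges, there are at most $n(12\theta d)^k$
chains $(a_0,\dots,a_k)$ for which
$(\bar a_0\to a_1),\dots,(\bar a_{k-1}\to a_k)$ is a subsequence of the list.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
By \eqref{eq:const}, $20k\le\delta n/2$. Choose sets $Y^+\subset V^+$ and
$Y^-\subset V^-$ of $9k$ vertices each, such that no edge of $F$ meets both. We
build one cycle from each $Y\in\{Y^+,Y^-\}$.

By Lemma~\ref{lem:many}, $Y$ contains a chain $Q$ of $3k$ vertices. Fix one, and
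split it into consecutive parts $Q_1,Q_2,Q_3$ of $k$ vertices each. Let $X$
consist of those $a\in Y\setminus Q$ for which $\bar a$ is not $Q_1$-poor and $a$
is not $\bar Q_3$-poor. By \eqref{eq:poor}, $|X|\ge4k$.

Let $(a_0,\dots,a_k)$ be the random chain in $X$ given by Lemma~\ref{lem:many}.
Join $\bar a_k$ to a vertex of $Q_1$ by an edge outside $M^*$. From there follow
$Q$ to a vertex $a_r\in Q_3$ with $\{\bar a_r,a_0\}\in E\setminus M^*$. Both steps
are possible by the choice of $X$. This produces a cycle of the form in (T2).
Whatever the random chain, all vertices of $\bar Q_2$ are ports. Write $P^+$ and
$P^-$ for the sets $\bar Q_2$ obtained from $Y^+$ and $Y^-$.

Let $R$ consist of the edges of $F$ that avoid $Y^+\cup Y^-$, whose end in $V^+$
is not $P^+$-poor, and whose end in $V^-$ is not $P^-$-poor. By \eqref{eq:poor},
\[
|R|\ge n/2-20k\ge(1-\delta)n/2 .
\]
Each vertex of $V(R)$ has two edges outside $M^*$ to $P^+$ or to $P^-$, and we
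take these as its links. Let $O$ consist of $Y^+\cup Y^-\cup V(R)$ and one fixed
end of each remaining edge of $F$. Let $I=V\setminus O$. Then (T1)--(T3) hold, and
the partition is not random.

If a track is a subsequence of a given list, its chain is among those counted in
Lemma~\ref{lem:few}. Since $\gamma d\ge16$, this has probability at most
\[
n(12\theta d)^k\Big(\frac{16}{\gamma d}\Big)^{k+1}
\le n\Big(\frac{192\,\theta}{\gamma}\Big)^k=n2^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Run a randomized depth-first search. It keeps a stack, initially empty, and the
set $T$ of vertices of $X$ that have never been pushed. If the stack is empty,
push a uniformly random vertex of $T$. Otherwise let $a$ be the top vertex. If
$\bar a$ is $T$-poor, pop $a$. If not, push a uniformly random $a'\in T$ with
$\{\bar a,a'\}\in E\setminus M^*$. The stack is always a chain. Stop and output it
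when it has $l$ vertices.

As long as at most $l+k$ pushes have been made, $|T|\ge k$. The set $T$ only
shrinks, so the partners of all popped vertices are poor for the current $T$. By
\eqref{eq:poor}, fewer than $k$ vertices have been popped. The search therefore
stops within $l+k$ pushes.

Given the past, each push is uniform over at least $\gamma d/4$ vertices. (For an
empty stack, use $|T|\ge k\ge\gamma d$.) If the output is $(v_1,\dots,v_l)$, there
are indices $j_1<\dots<j_l\le l+k$ such that the $j_s$-th push is $v_s$ for every
$s$. For fixed indices this has probability at most $(4/(\gamma d))^l$. There are
at most $2^{l+k}\le4^l$ choices of indices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
For a set $S$ of directed edges of $G$, let $A_S$ be its $n\times n$ zero-one
matrix. We first show that, in the Euclidean operator norm,
\begin{equation}\label{eq:norm}
|S|\le\theta^4dn\quad\Longrightarrow\quad\|A_S\|\le3\theta d .
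\end{equation}
We use two standard facts about nonnegative matrices. The norm is monotone in the
entries. It is at most $\sqrt{\alpha\beta}$ if the row sums are at most $\alpha$
and the column sums at most $\beta$.

Let $\Pi$ be the coordinate projection onto the rows of $A_S$ that have more than
$\theta^2d$ ones. There are at most $\theta^2n$ such rows. The matrix
$A_S-\Pi A_S$ has row sums at most $\theta^2d$ and column sums at most $d$, so its
norm is at most $\theta d$.

Write the adjacency matrix of $G$ as $A=A_0+A_1$, where $A_0$ is the spectral part
belonging to the eigenvalues deleted in the definition of $\lambda(G)$. Then
$\|A_1\|\le cd$, and $A_0$ has entries in $[0,2d/n]$ and row sums $d$. So
$\Pi A_0$ has column sums at most $2\theta^2d$, and
\[
\|\Pi A_S\|\le\|\Pi A\|\le\sqrt2\,\theta d+cd\le2\theta d .
\]
This proves \eqref{eq:norm}.

Now cut the list into $k$ consecutive pieces of at most $\theta^4dn$ entries each,
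and let $S_1,\dots,S_k$ be their sets of directed edges. For each chain to be
counted, there are $1\le j_1\le\dots\le j_k\le k$ with
$(\bar a_{l-1}\to a_l)\in S_{j_l}$ for all $l$. There are
$\binom{2k-1}{k}\le4^k$ such index sequences. Let $J$ be the permutation matrix of
$v\mapsto\bar v$. By \eqref{eq:norm}, each index sequence accounts for at most
\[
\mathbf 1^{\top}JA_{S_{j_1}}JA_{S_{j_2}}\cdots JA_{S_{j_k}}\mathbf 1
\le n(3\theta d)^k
\]
chains. This proves the lemma, and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\head{Extension to Partly Adaptive and Damped Updates.}
Suppose that, during the run, the scheduler may ask up to $cn$ arbitrary yes/no
questions about the weights or the current messages. Once its random seed is
fixed, the answers determine the schedule. So the schedule is one of at most
$2^{cn}$ fixed ones. By a union bound, the conclusion of
Theorem~\ref{thm:main}(b) still holds with probability at least $1-(2/e)^{cn}$. In
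contrast, two bits per edge determine the order in
Proposition~\ref{prop:upper}(b). Our lower bound does not cover rules that inspect
the messages without limit, such as residual BP \cite{EMK06}.

Theorem~\ref{thm:main} also holds if an update may replace a message by any convex
combination of its old value and the value in step (2). Errors and levels are
affine in the message. The bound $L-s_{ij}$ on errors, and the bounds on levels in
the proof of Lemma~\ref{lem:trap}, never decrease with time. Hence both inductions
go through unchanged.

\head{Proof of Theorem~\ref{thm:counter}.}
Let $G$ be the complete tripartite graph with parts $V_1=\{1,2\}$, $V_2=\{3,4\}$
and $V_3=\{5,6\}$. Let $M^*=\{\{1,3\},\{2,5\},\{4,6\}\}$. Put $w_{13}=w_{25}=0$,
and give weight $1$ to the other six edges that meet $V_1$. Put $w_{46}=8$, and
give weight $9$ to the other three edges between $V_2$ and $V_3$.

Take $y^*=-4$ on $V_1$ and $y^*=4$ elsewhere. Then $w_{ij}-y_i^*-y_j^*$ is $0$ on
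$M^*$ and $1$ on all other edges. By \eqref{eq:gap}, $M^*$ is the unique optimum
of \eqref{eq:lp}, with $L=4$ and $\ep=1$.

Write $V_a\to V_b$ for the set of the four directed edges from $V_a$ to $V_b$. The
schedule has two phases of $3U$ steps each:
\[
\underbrace{V_1\to V_2,\ \ V_2\to V_3,\ \ V_3\to V_1}_{\text{repeated $U$ times}}\,,
\qquad
\underbrace{V_1\to V_3,\ \ V_3\to V_2,\ \ V_2\to V_1}_{\text{repeated $U$ times}}\,.
\]
Each directed edge is updated exactly $U$ times, all in one phase. Strictly
between two consecutive updates, the messages that enter its tail from the third
part are updated. So there are no redundancies, and $u(6U)=U$.

In the first phase, the messages on $V_1\to V_3$ and $V_2\to V_1$ keep their
initial values, which lie in $\{0,1\}$. A vertex of $V_3$ sending to one vertex of
$V_1$ takes a minimum that includes the message from the other. So the messages on
$V_3\to V_1$ are at least $-1$. All messages into $V_1$ are then at least $-1$,
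and so those on $V_1\to V_2$ are at most $2$.

In the second phase, the messages on $V_1\to V_2$ and $V_3\to V_1$ do not change.
The same reasoning shows that those on $V_2\to V_1$ are at least $-2$, and that
those on $V_1\to V_3$ are at most $3$.

Thus, throughout both phases, every message leaving $V_1$ is at most $3$. Every
message between $V_2$ and $V_3$ is therefore at least $8-3=5$. The vertices $4$
and $6$ always select edges to $V_1$, and $\{4,6\}\notin M(t)$ for all
$t\le6U$.\qed

\medskip
In this example $2nL/\ep=48$, so any $U\ge49$ contradicts Theorem 2 of
\cite{BBCZ08}. The weights do not depend on $U$, so the example also contradicts
Theorem 4 of \cite{BBCZ11}, and any other threshold on $u(t)$ that depends only on
the weighted graph. The qualitative conclusion of those papers stands: by
Proposition~\ref{prop:upper}(a), if the relaxation has no fractional solution and
every message is updated infinitely often, then Async-BP converges to $M^*$.

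{\small
\begin{thebibliography}{99}

\bibitem{EMK06}
G. Elidan, I. McGraw and D. Koller, ``Residual belief propagation: informed
scheduling for asynchronous message passing,'' \emph{UAI}, 2006.

\bibitem{BBCZ08}
M. Bayati, C. Borgs, J. Chayes and R. Zecchina, ``On the exactness of the cavity
method for weighted b-matchings on arbitrary graphs and its relation to linear
programs,'' arXiv:0807.3159, 2008.

\bibitem{BSS08}
M. Bayati, D. Shah and M. Sharma, ``Max-product for maximum weight matching:
convergence, correctness, and LP duality,'' \emph{IEEE Trans. Information Theory},
vol.~54, pp.~1241--1251, 2008.

\bibitem{HuJ07}
B. Huang and T. Jebara, ``Loopy belief propagation for bipartite maximum weight
b-matching,'' \emph{AISTATS}, 2007.

\bibitem{BBCZ11}
M. Bayati, C. Borgs, J. Chayes and R. Zecchina, ``Belief propagation for weighted
b-matchings on arbitrary graphs and its relation to linear programs with integer
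solutions,'' \emph{SIAM J. Discrete Math.}, vol.~25, 2011. Theorem numbers refer
to arXiv:0709.1190.

\bibitem{SMW07}
S. Sanghavi, D. Malioutov and A. Willsky, ``Linear programming analysis of loopy
belief propagation for weighted matching,'' \emph{NIPS}, 2007.

\bibitem{Hol18}
M. Holldack, ``Max-product for maximum weight matching -- revisited,''
arXiv:1805.06282, 2018.

\bibitem{BCMR12}
T. Brunsch, K. Cornelissen, B. Manthey and H. R\"oglin, ``Smoothed analysis of
belief propagation for minimum-cost flow and matching,'' arXiv:1211.3299, 2012.

\bibitem{Epp23}
D. Eppstein, ``Lower bounds for non-adaptive shortest path relaxation,''
arXiv:2305.09230, 2023.

\bibitem{HuK24}
J. Hu and L. Kozma, ``Non-adaptive Bellman-Ford: Yen's improvement is optimal,''
arXiv:2402.10343, 2024.

\bibitem{Ber88}
D. P. Bertsekas, ``The auction algorithm: a distributed relaxation method for the
assignment problem,'' \emph{Annals of Operations Research}, vol.~14, 1988.

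\bibitem{BKS12}
I. Ben-Eliezer, M. Krivelevich and B. Sudakov, ``The size Ramsey number of a
directed path,'' \emph{J. Combin. Theory Ser. B}, vol.~102, 2012.

\bibitem{AKS87}
M. Ajtai, J. Koml\'os and E. Szemer\'edi, ``Deterministic simulation in
LOGSPACE,'' \emph{STOC}, 1987.

\bibitem{BeT89}
D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation:
Numerical Methods}, Prentice Hall, 1989.

\bibitem{MSS15}
A. Marcus, D. Spielman and N. Srivastava, ``Interlacing families I: bipartite
Ramanujan graphs of all degrees,'' \emph{Annals of Mathematics}, vol.~182, 2015.

\bibitem{AlC88}
N. Alon and F. R. K. Chung, ``Explicit construction of linear sized tolerant
networks,'' \emph{Discrete Mathematics}, vol.~72, 1988.

\end{thebibliography}
}
\end{document}
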